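# Safe Online Convex Optimization with Heavy-Tailed Noises: The Price of an Unused Moment Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe online convex optimization (SOCO), all decisions must satisfy unknown linear constraints with probability $1-\delta$. When the observation noise has conditional $(1+\epsilon)$-th moments at most a known $c$, Yang et al. (2025) obtain $O(T^{(1+\epsilon)/(1+2\epsilon)})$ regret. For $\epsilon\in(0,1)$, we determine how far an algorithm that is safe under all such noises can improve on this bound. With i.i.d. losses and noises, the optimal regret is
$$\big((1+\epsilon)\Gamma+o(1)\big)\,(\log(1/\delta))^{\frac{\epsilon}{1+\epsilon}}\,T^{\frac1{1+\epsilon}},$$
where $\Gamma$ is an explicit function of the Lagrange multipliers and of the part of $c$ that the noise does **not** use. More noise therefore means less regret. The constant is optimal for the whole regret curve when $\delta$ is fixed, and for the final regret alone when $1/T\le\delta\to0$. The lower bound needs the constraint vectors to lie strictly inside their known norm bound, and the upper bound needs a finite noise moment of some order above $1+\epsilon$. For adversarial losses, we prove a finite-time bound that becomes $\tilde O(\sqrt T)$ when the noise has bounded variance and uses the entire budget. Our algorithms observe whole loss functions and are not computationally efficient.

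## Introduction

Online convex optimization (Zinkevich 2003) models sequential decision making as a game of $T$ rounds. A player picks $x_t$ and pays $f_t(x_t)$ for a convex loss $f_t$ that it does not know in advance. Its performance relative to a feasible set $\mathcal X$ is the regret
$$R(t)=\sum_{j=1}^t f_j(x_j)-\min_{x\in\mathcal X}\sum_{j=1}^t f_j(x).$$
In SOCO (Chaudhary and Kalathil 2022), the linear constraints that define $\mathcal X$ are unknown. The player measures them with noise, and with probability $1-\delta$ it must never violate them.

Yang et al. (2025) study this problem when the noise only has a moment of order $p=1+\epsilon$, bounded by a known constant $c$. Their algorithms, SOMM and SOTM, have $O(T^{(1+\epsilon)/(1+2\epsilon)})$ regret. They give no lower bound, and they ask whether the dependence on prior information about the noise can be removed. This raises a quantitative question: how much regret does the declared bound $c$ force on a given instance?

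We show that for $p<2$ the answer is governed by the gap between $c$ and the actual moment $v_i$ of the noise on constraint $i$. A safe player must allow for rare large errors that it has not yet seen. Such errors can only use the remaining budget $c-v_i$. Our results are as follows.

- **A lower bound on each instance.** Suppose that the losses and noises are i.i.d. and that the norm bound on the constraints is strict. Let $\Gamma=\max_\mu\sum_i\mu_i(c-v_i)^{1/p}$, where $\mu$ ranges over the Lagrange multipliers. No safe algorithm improves the leading constant of the regret curve $p\Gamma(\log(1/\delta))^{1-1/p}t^{1/p}$ with probability tending to one (Theorem 1).
- **A finite-time bound for adversarial losses.** Suppose that at most $s$ of the budget is unused and that a moment of order $r\in[p,2]$ is bounded. One safe algorithm, which knows neither $s$ nor $r$, has regret $\tilde O((sT)^{1/p}+T^{1/r})$ against losses chosen without seeing the current action (Theorem 2). Both terms are necessary in the worst case (Theorem 3).
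- **A matching constant.** A second safe algorithm attains the curve above on every i.i.d. instance whose noise has a finite moment of some order above $p$ (Theorem 4).

For example, take $\epsilon=1/2$, $c=1$, $\mathcal X=[-1,1]$ and the loss $-x$, where the earlier guarantee is $O(T^{3/4})$. With noiseless measurements, the optimal regret curve is $\frac32(\log(1/\delta))^{1/3}t^{2/3}$. Gaussian noise with $\mathrm E|\omega|^{3/2}=7/8$ divides it by four. Gaussian noise with $\mathrm E|\omega|^{3/2}=1$ reduces the regret to $\tilde O(\sqrt T)$.

## Related Work

We discuss earlier work on safety first, and then work on heavy tails.

### Optimization with Safety Constraints

Under sub-Gaussian noise, Chaudhary and Kalathil (2022) prove $\tilde O(T^{2/3})$ regret. Hutchinson, Chen, and Alizadeh (2025) improve it to $\tilde O(d\sqrt T)$ by choosing an optimistic point and scaling it into a pessimistic set. Our first algorithm uses their scheme with different confidence sets. Lower bounds are known for linear bandits with stage-wise constraints (Pacchiano, Ghavamzadeh, and Bartlett 2024) and for uniformly safe control (Saligrama 2026). We know of no earlier exact regret constant for SOCO, and of no earlier SOCO bound that improves as the noise grows.

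### Learning with Heavy-Tailed Noises

Hiding a shift of the mean in a rare large value is a classical device (Bahadur and Savage 1956). It underlies the $T^{1/p}$ rate for heavy-tailed bandits (Bubeck, Cesa-Bianchi, and Lugosi 2013; Shao et al. 2018). Our tests descend from those of Catoni (2012) and Wang and Ramdas (2023). They are closest to the dual formulas of Agrawal, Juneja, and Koolen (2021), which combine a mean condition with a moment condition and give instance-optimal logarithmic regret for multi-armed bandits.

Van Parys and Zwart (2026) find sharp worst-case constants for mean estimation over moment classes. Ramdas and Martinez-Taboada (2026) show that a loose bound on a moment of order above two need not affect the leading width of a confidence set. In our problem, below order two, the looseness is the leading term. Adaptation to unknown moments in bandits without safety constraints is studied by Genalti and Metelli (2026) and Do and Nguyen (2026).

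## Preliminaries

This section fixes the notation and the model, and defines the constant $\Gamma$.

### Notations

Throughout, $\epsilon\in(0,1)$ and
$$p=1+\epsilon,\qquad q=\frac p{p-1},\qquad a=\frac1q=1-\frac1p,\qquad \ell=\log\frac1\delta .$$
We write $\mathbb B(L)$ for the Euclidean ball of radius $L$ in $\mathbb R^d$, and $\|x\|_V=\sqrt{x^\top Vx}$. The $i$-th coordinates of $y_t$ and $\omega_t$ are $y_t(i)$ and $\omega_t(i)$. Nets are taken of minimum size, and $\tilde O$ hides logarithmic factors.

### Problem Setting

The feasible set is $\mathcal X=\{x:\theta^\top x\le b\}$, where $b\in\mathbb R^m$ is known and $\theta=[\theta_1,\dots,\theta_m]$ is unknown. In round $t\le T$, where $T\ge3$, the player picks $x_t\in\mathbb B(L)$. The adversary simultaneously picks $f_t$, knowing only the past. The player then observes the function $f_t$ and the vector $y_t=\theta^\top x_t+\omega_t$.

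**Assumption 1.** *Each $f_t$ is convex and $G$-Lipschitz on $\mathbb R^d$. We normalize $f_t(0)=0$.*

**Assumption 2.** *$\mathcal X\subseteq\mathbb B(L)$, and $\|\theta_i\|\le L_\theta$ for all $i$.*

**Assumption 3.** *The origin is a safe baseline: $\Delta=\min_ib_i>0$.*

**Assumption 4.** *Let $\mathcal F_{t-1}$ contain everything determined before $\omega_t$, including $x_t$. For all $t$ and $i$,*
$$\mathrm E[\omega_t(i)\mid\mathcal F_{t-1}]=0,\qquad \mathrm E[|\omega_t(i)|^p\mid\mathcal F_{t-1}]\le c .$$

The constants in these assumptions are known, and we put $\kappa=LL_\theta/\Delta\ge1$. This is the model of Yang et al. (2025) with the baseline translated to the origin, apart from two points. We evaluate losses away from the played point, as Hutchinson, Chen, and Alizadeh (2025) do. We also give the player no separate bound on $\mathrm E|y_t(i)|^p$, which is at most $(c^{1/p}+LL_\theta)^p$ in any case.

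An algorithm is **$\delta$-safe** if $\mathbb P(x_t\in\mathcal X\ \forall t\le T)\ge1-\delta$ on every instance that satisfies Assumptions 1–4. This includes instances whose noise law depends on the action.

### Stochastic Instances

An instance is *stochastic* if the losses are i.i.d. with mean $f$, the noise vectors are i.i.d., and the two sequences are independent of each other and of the player's randomness. A fixed loss is a special case. Put $f^*=\min_{\mathcal X}f$ and
$$v_i=\mathrm E|\omega_1(i)|^p,\qquad \sigma_i=(c-v_i)^{1/p}.$$
The set of Lagrange multipliers and our constant are
$$\mathcal M=\{\mu\ge0:\ f(x)-f^*\ge\mu^\top(b-\theta^\top x)\ \ \forall x\},\qquad \Gamma=\max_{\mu\in\mathcal M}\mu^\top\sigma. \tag{1}$$

The function $\phi(w)=\min\{f(x):\theta^\top x\le b-w\}$ is convex and finite near $0$, and $\partial\phi(0)=\mathcal M$. Hence $\mathcal M$ is nonempty and compact, $\phi$ is Lipschitz near $0$, and
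$$\phi(z\sigma)=f^*+z\Gamma+o(z)\quad\text{as }z\downarrow0 \tag{2}$$
(Rockafellar 1970, Theorems 10.4 and 23.4). Taking $x=0$ in (1) gives $\mu^\top b\le GL$, so $\Gamma\le GL\max_i\sigma_i/b_i$.

In asymptotic statements, the instance is fixed and $T\to\infty$. The algorithm and $\delta$ may depend on $T$, subject to $1/T\le\delta\le\bar\delta$ for a constant $\bar\delta<1$.

Let $\bar R(t)=\sum_{j\le t}(f(x_j)-f^*)$. Azuma's inequality and a union bound over a $1/T$-net show that, with probability tending to one,
$$\max_{t\le T}\Big|\sum_{j\le t}(f_j-f)(x_j)\Big|+\max_{t\le T}\sup_{x\in\mathbb B(L)}\Big|\sum_{j\le t}(f_j-f)(x)\Big|=O(\sqrt{T\log T}). \tag{3}$$
Since $p<2$, it follows that $\max_{t\le T}|R(t)-\bar R(t)|=o(T^{1/p})$ on this event.

## Main Results

We begin with the lower bound, and then present the two algorithms and their guarantees.

### A Lower Bound on Each Instance

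Consider an error that occurs with probability $\pi$ and uses the whole remaining budget $\sigma_i^p$. It shifts the mean by $\sigma_i\pi^a$, and it stays unseen for $t$ rounds with probability about $e^{-\pi t}$. This suggests that a safe player must keep a slack of $\sigma_i(\ell/t)^a$ in round $t$, at a cost of $\Gamma(\ell/t)^a$. The following theorem confirms the sum of these costs, also for randomized players.

**Theorem 1.** *Fix a stochastic instance that satisfies Assumptions 1–4, with $\Gamma>0$ and $\max_i\|\theta_i\|<L_\theta$. For any $\delta$-safe algorithm and any fixed $\lambda\in(0,1)$, the following hold.*

*(a) For every sequence $\zeta_T\to0$,*
$$\mathbb P\Big(R(t)\le\lambda\,p\Gamma\ell^a t^{1/p}+\zeta_T\ell^aT^{1/p}\ \ \forall t\le T\Big)\le\delta^{1-\lambda^q}+o(1).$$

*(b) If $\delta\to0$, then $\mathbb P\big(R(T)\le\lambda\,p\Gamma\ell^aT^{1/p}\big)\to0$.*

**Remark.** The algorithm may be designed for the given instance, and the actual noise may be Gaussian or zero. Thus, whenever $\Gamma>0$, safety under Assumption 4 rules out any improvement of the exponent for lighter tails.

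### An Algorithm Based on Budget-Aware Confidence Sets

The confidence radii of SOMM and SOTM pay for the whole declared moment bound. To get credit for the observed part of the moment, we use the asymmetric function
$$\psi(u)=\log(1+u+|u|^p).$$

Let $D=2LL_\theta$, and define $\tau_0$ by $pc^a(\tau_0D)^{p-1}=1/2$. Let $\mathcal H$ be a $1/T$-net of $\mathbb B(2L_\theta)$, and put
$$\mathcal G=\{\tau_02^{-k}:0\le k\le\lceil\log_2T\rceil\}\times\mathcal H,\qquad \beta=\log(m|\mathcal G|/\delta).$$
For a level $\bar c_i\in[0,c]$, let $C_{t,i}(\bar c_i)$ consist of all $\vartheta\in\mathbb B(L_\theta)$ such that, for every $(\tau,h)\in\mathcal G$ and every $n<t$,
$$\sum_{j\le n}\Big[\psi\big(\alpha_j(y_j(i)-\vartheta^\top x_j)\big)-\bar c_i|\alpha_j|^p\Big]\le\beta,\qquad\text{where }\alpha_j=\tau h^\top x_j. \tag{4}$$
These sets are compact. They shrink with $t$ and grow with $\bar c_i$.

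Algorithm 1 is named **S**afe **O**ptimism with **B**udget **A**wareness (**SOBA**). Levels below $c$ are needed only when the second algorithm calls it.

> **Algorithm 1: SOBA**
>
> **Input:** $T$, $\delta$, and levels $\bar c_i\le c$ (by default $\bar c_i=c$).
>
> Let $\mathcal U$ be a $\Delta/(L_\theta T)$-net of $\mathbb B(L)$ together with $0$. Let $\eta_0=\sqrt{\log|\mathcal U|/T}/(GL)$.
>
> For $t=1,\dots,T$:
> 1. Let $\mathcal U_t$ contain $0$ and every $u\in\mathcal U$ such that, for each $i$, some $\vartheta\in C_{t,i}(\bar c_i)$ has $\vartheta^\top u\le b_i$.
> 2. Draw $u_t\in\mathcal U_t$ with probability proportional to $\exp(-\eta_0\sum_{j<t}f_j(u))$.
> 3. Let $\gamma_t$ be the largest $\gamma\in[0,1]$ with $\gamma\vartheta^\top u_t\le b_i$ for all $i$ and all $\vartheta\in C_{t,i}(c)$.
> 4. Play $x_t=\gamma_tu_t$.

We say that the noise satisfies $\mathsf N(\bar c,s)$ if, for some constants $r\in[p,2]$ and $B$, and for all $t$ and $i$,
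$$\bar c_i-s\le\mathrm E[|\omega_t(i)|^p\mid\mathcal F_{t-1}]\le\bar c_i,\qquad \mathrm E[|\omega_t(i)|^r\mid\mathcal F_{t-1}]\le B .$$
We write $\mathsf N(c,s)$ when every $\bar c_i$ equals $c$. Put
$$\Lambda=d\log T+\log(m/\delta),\qquad W(s)=\Lambda^{a}(sT)^{1/p}+\Lambda^{1-1/r}T^{1/r}.$$

**Theorem 2.** *SOBA is $\delta$-safe for any input levels. Suppose that Assumptions 1–4 and $\mathsf N(c,s)$ hold, and that the default levels are used. Then, with probability at least $1-4\delta$,*
$$R(T)=O\big(\sqrt{d\log T}\;W(s)\big).$$
*The hidden constant depends only on $\epsilon,c,B,G,L,L_\theta$ and $\Delta$.*

**Remark.** The choice $s=B=c$, $r=p$ is always valid. It gives $\tilde O(T^{1/(1+\epsilon)})$, which improves the exponent of SOMM and SOTM. With $s=0$ and $r=2$ we get $\tilde O(d\sqrt T)$. This is the sub-Gaussian rate of Hutchinson, Chen, and Alizadeh (2025), reached here by an algorithm that remains safe under infinite variance.

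The next theorem shows that neither term of $W(s)$ can be dropped.

**Theorem 3.** *Let $d=1$, $\theta=[1,-1]$, $b=(1,1)$, $c=G=L=1$, $L_\theta=2$, $f_t(x)=-x$, $T\ge4$ and $\delta\le1/8$. Consider any $\delta$-safe algorithm.*

*(a) For each $s\in(0,1]$, there is an i.i.d. noise bounded by $1$, with $v_i=1-s$, under which $R(T)\ge(sT)^{1/p}/6$ with probability at least $1/2$.*

*(b) For each $r\in[p,2]$, there is an i.i.d. noise, depending on $T$, with $v_i=1$ and $r$-th moment at most $2$, under which $R(T)\ge T^{1/r}/96$ with probability at least $1/2$.*

### An Algorithm Based on a Planned Path

At fixed $\delta$, a union bound over rounds, constraints or directions would change the leading constant. We avoid all three by fixing the path toward the boundary before following it. The first unsafe point of the path, if there is one, is then determined in advance. Safety therefore depends on a single test.

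The test uses the function
$$g(u)=1-qu+(q-1)|u|^p,$$
which is nonnegative by Young's inequality. The parameters are
$$\delta_0=\frac\delta T,\quad \xi=\frac1{\log T},\quad H=e^{\sqrt{\log T}},\quad n=\lceil\sqrt T\rceil,\quad N=\Big\lceil \frac TH\Big\rceil,\quad k_0=\lceil T^{1/4}\rceil,$$
and $z_k=(\ell/\max\{k,k_0\})^a$. Algorithm 2 is named **S**afe **O**ptimization along a **P**lanned **P**ath (**SOPP**). It stops after $T$ rounds in total.

> **Algorithm 2: SOPP**
>
> **Stage 1 (calibration).** Play $0$ for $n$ rounds. Then play each coordinate vector, scaled by $\Delta/L_\theta$, for $n$ rounds.
> 1. Let $\Theta_i$ be the set (4) built from all these rounds, with horizon $(d+1)n$, confidence $\delta_0$ and level $c$.
> 2. Let $\hat v_i=\min\{c,\frac1n\sum_{t\le n}|y_t(i)|^p\}$ and $\hat\sigma_i=(c-\hat v_i)^{1/p}+\xi$.
> 3. Let $x^{\rm in}$ minimize $\frac1n\sum_{t\le n}f_t$ over the points $x\in\mathbb B(L)$ with $\vartheta^\top x\le b_i-z_1(\hat\sigma_i+\xi)$ for all $i$ and $\vartheta\in\Theta_i$. If there are none, let $x^{\rm in}=0$.
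>
> **Stage 2 (search).** Run SOBA afresh with horizon $N$, confidence $\delta_0$ and levels $\bar c_i=\min\{c,\hat v_i+H^{-2}\}$. Let $x^\circ$ be the average of its points $u_t$.
>
> **Stage 3 (approach).** Number the remaining rounds $k=1,2,\dots$, and set
> $$\bar x_k=x^\circ+\frac{z_k}{z_1}(x^{\rm in}-x^\circ),\qquad M_{k,i}=\hat\sigma_i(k/\ell)^{1/p}.$$
> In round $k$, check that for every $i$ and every $\vartheta\in\Theta_i$ with $\vartheta^\top\bar x_k>b_i$,
> $$\prod_{j<k}\Big[g\Big(\frac{y_j(i)-\vartheta^\top\bar x_j}{M_{k,i}}\Big)e^{-(q-1)c/M_{k,i}^p}\Big]\ge\frac1{\delta-2\delta_0}. \tag{5}$$
> If the check passes, play $\bar x_k$. Otherwise, play $0$ in all remaining rounds.

**Theorem 4.** *SOPP is $\delta$-safe. Fix a stochastic instance that satisfies Assumptions 1–4 and whose noise has a finite moment of some order larger than $p$. There is a sequence $\zeta_T\to0$ such that, with probability tending to one, all actions are safe and*
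$$R(t)\le p\Gamma\ell^at^{1/p}+\zeta_T\ell^aT^{1/p}\qquad\forall t\le T.$$

**Remark.** Theorems 1 and 4 match. The leading term depends on $d$ and $m$ only through $\Gamma\le GL\max_i\sigma_i/b_i$. The loss need not be smooth or have a unique minimizer. However, $\zeta_T$ depends on the instance and may decay slowly.

For fixed $\delta$, the probability in Theorem 1(a) is also attained on these instances. To see this, run SOPP with confidence $\delta^{\lambda^q}$ with probability $\delta^{1-\lambda^q}$, and otherwise stay at $0$.

## Analysis

We now prove the four theorems in order. We use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever exceeds $e^\beta$ with probability at most $e^{-\beta}$.
- *Elliptical potential* (Abbasi-Yadkori, Pál, and Szepesvári 2011, Lemma 11). If $\|x_j\|\le L$ and $V_t=L^2I+\sum_{j<t}x_jx_j^\top$, then $\sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le2d\log(1+T)$.
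- *The Marcinkiewicz–Zygmund law* (Marcinkiewicz and Zygmund 1937). Let $X_j$ be i.i.d. with $\mathrm E|X_1|^\gamma<\infty$ for some $\gamma\in(0,2)$, and with mean zero if $\gamma\ge1$. Then $\sum_{j\le k}X_j=o(k^{1/\gamma})$ almost surely.

### Proof of Theorem 1

Fix a maximizer $\mu$ in (1), and let $I=\{i:\mu_i\sigma_i>0\}$. For $z>0$, define
$$\mathcal X_z=\{x\in\mathcal X:\ \theta_i^\top x\le b_i-z\sigma_i\ \ \forall i\in I\}.$$
By (1),
$$f(x)-f^*\ge\Gamma z\qquad\text{for }x\in\mathcal X_z. \tag{6}$$
Let $n_z\in\{0,\dots,T\}$ be the largest $n$ such that $x_1,\dots,x_n\in\mathcal X_z$. It is nonincreasing in $z$.

**Lemma 1.** *For every $\eta>0$ there are $z^*,K>0$, depending only on $\eta$ and the instance, such that for all $z\in(0,z^*]$,*
$$\mathrm E\Big[\mathbf 1_{\{n_z<T\}}\exp\Big(-z^q\big((1+\eta)n_z+K\bar R(n_z)\big)\Big)\Big]\le\delta .$$

*Proof.* We build an alternative instance with the same losses. Set $\theta_i'=\theta_ib_i/(b_i-z\sigma_i)$ for $i\in I$, and $\theta'_i=\theta_i$ otherwise. For small $z$, its feasible set is $\mathcal X_z$ and Assumption 2 holds. For $x\in\mathcal X$, put
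$$h(x)=(\theta'-\theta)^\top x,\qquad \chi(x)=\max\Big\{1,\max_{i\in I}\frac{|\theta_i^\top x|}{b_i}\Big\}\le\kappa,\qquad \pi(x)=\Big(1+\frac\eta2\Big)z^q\chi(x)^q .$$

At $x\in\mathcal X$, the alternative returns the original observation $\theta^\top x+\omega_t$ with probability $1-\pi(x)$. Otherwise it returns the *spike* $\theta^\top x+h(x)/\pi(x)$. Outside $\mathcal X$ it returns $\theta'^\top x$. In all cases the mean observation is $\theta'^\top x$.

We check the moment bound at $x\in\mathcal X$. For $i\notin I$, the $p$-th moment of the new noise is at most $v_i$. For $i\in I$, we have $|h_i(x)|\le z\sigma_i\chi(x)/(1-z\sigma_i/b_i)$. Since $q(p-1)=p$, the moment is at most
$$\big(v_i^{1/p}+|h_i(x)|\big)^p+|h_i(x)|^p\pi(x)^{1-p}\le v_i+(1+\eta/2)^{1-p}\sigma_i^p+O(z),$$
uniformly in $x$. This is below $c$ for small $z$, so Assumption 4 holds.

Couple the two runs by using the same losses, noises $\omega_t$ and internal randomness, with independent coins for the spikes. Suppose that $n_z<T$ in the original run and that no spike occurs in the first $n_z$ rounds. Then the alternative run also plays $x_{n_z+1}\notin\mathcal X_z$, which is unsafe there. Therefore
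$$\mathrm E\Big[\mathbf 1_{\{n_z<T\}}\prod_{t\le n_z}(1-\pi(x_t))\Big]\le\delta .$$

For small $z$, we have $1-\pi(x)\ge\exp(-(1+\eta)z^q\chi(x)^q)$. If $x\in\mathcal X$ and $\chi(x)>1$, then $\theta_i^\top x<-b_i$ for some $i\in I$, so $f(x)-f^*\ge2\mu_ib_i$ by (1). Hence
$$(1+\eta)\chi(x)^q\le1+\eta+K(f(x)-f^*)\quad\text{on }\mathcal X,\qquad K=\frac{(1+\eta)\kappa^q}{2\min_{i\in I}\mu_ib_i}.$$
Substituting these bounds proves the lemma. ∎

**Part (a).** We average Lemma 1 over $z$, with weights chosen so that the exponent is controlled by the regret. Put $\ell'=\lambda^q\ell$ and $z_0=3(\ell'/T)^a$, so that $z_0\to0$. By (3), after enlarging $\zeta_T$, it suffices to bound the probability of
$$\mathcal E=\{\bar R(t)\le p\Gamma\ell'^{\,a}t^{1/p}+\zeta_T\ell^aT^{1/p}\ \ \forall t\le T\}.$$

On $\mathcal E$ we have $n_{z_0}<T$ for large $T$. Otherwise (6) would give $\bar R(T)\ge3\Gamma\ell'^{\,a}T^{1/p}$, whereas $p<2$.

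Let $t=n_{z_0}$. For $j\le t$, (6) gives $f(x_j)-f^*\ge\Gamma\sup\{z:n_z\ge j\}$. Summing over $j$,
$$\bar R(t)\ge\Gamma\int_0^\infty\min\{n_z,t\}\,dz=\Gamma\Big(z_0t+\int_{z_0}^\infty n_z\,dz\Big).$$
We have $\max_{t\ge0}(p\ell'^{\,a}t^{1/p}-z_0t)=\ell'z_0^{1-q}/(q-1)$, which is a constant multiple of $\ell^aT^{1/p}$. Thus, on $\mathcal E$,
$$\int_{z_0}^\infty n_z\,dz\le(1+o(1))\frac{\ell'z_0^{1-q}}{q-1}. \tag{7}$$

Let $\nu$ be the probability measure on $[z_0,\sqrt{z_0}]$ with density $Jz^{-q}$. Its normalizing constant is $J=(1+o(1))(q-1)z_0^{q-1}$. On $\mathcal E$, inequality (7) and the identity $z_0^{q-1}=3^{q-1}(\ell'/T)^{1/p}$ give
$$\int z^qn_z\,\nu(dz)\le(1+o(1))\ell',\qquad \int z^q\bar R(n_z)\,\nu(dz)=O\big(J\sqrt{z_0}\,\ell^aT^{1/p}\big)=o(\ell).$$
Integrate Lemma 1 against $\nu$, restrict to $\mathcal E$, and apply Jensen's inequality. This yields
$$\mathbb P(\mathcal E)\le\delta^{\,1-(1+\eta)\lambda^q-o(1)}.$$
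The function $x\mapsto\delta^x$ is continuous at each $x>0$, uniformly in $\delta\in(0,1)$. Since $\eta$ is arbitrary, (a) follows.

**Part (b).** By (3), and because $\delta\to0$ and $\lambda<1$ is arbitrary, it suffices to show that the event
$$\mathcal E=\{\text{all actions are safe and }\bar R(T)\le\lambda p\Gamma\ell^aT^{1/p}\}$$
has vanishing probability. Choose $\lambda'\in(\lambda,1)$ and $\eta>0$ such that $(1+\eta)\lambda'^q<1$ and $\lambda'(1-\eta^{1/p})>\lambda$. For $\eta T\le t\le T$, put $z(t)=\lambda'(\ell/t)^a$.

On $\mathcal E$, the function $\bar R$ is nondecreasing and $o(T)$. Also, $x_t\notin\mathcal X_{z(t)}$ implies $n_{z(t)}<t$. Lemma 1 therefore gives, uniformly in $t$,
$$\mathbb P(\mathcal E,\ x_t\notin\mathcal X_{z(t)})\le\delta^{\,1-(1+\eta)\lambda'^q-o(1)}=o(1).$$
By (6), $\mathrm E[\bar R(T)\mathbf 1_{\mathcal E}]\ge(\mathbb P(\mathcal E)-o(1))\,\Gamma\sum_{\eta T\le t\le T}z(t)$. Dividing by $p\Gamma\ell^aT^{1/p}$ gives
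$$\lambda\,\mathbb P(\mathcal E)\ge\lambda'(1-\eta^{1/p})\,\mathbb P(\mathcal E)-o(1).$$
Hence $\mathbb P(\mathcal E)\to0$. ∎

### Proof of Theorem 2

We first bound the confidence sets for an arbitrary adapted sequence of actions in $\mathbb B(L)$.

**Lemma 2.** *(a) Suppose that $\mathrm E[|\omega_t(i)|^p\mid\mathcal F_{t-1}]\le\bar c_i$ for all $t$ and $i$. With probability at least $1-\delta$, we have $\theta_i\in C_{t,i}(\bar c_i)$ for all $i$ and $t\le T+1$.*

*(b) Suppose that $\mathsf N(\bar c,s)$ holds. With probability at least $1-\delta$, for all $i$, $t\le T+1$ and $\vartheta\in C_{t,i}(\bar c_i)$,*
$$\|\vartheta-\theta_i\|_{V_t}=O\big(W(s)/\sqrt T\big).$$

*Proof.* Fix $i$ and $(\tau,h)\in\mathcal G$. Write $\omega_j=\omega_j(i)$, $h_j=h^\top x_j$ and $\mathrm E_j=\mathrm E[\cdot\mid\mathcal F_{j-1}]$.

For (a), note that $\mathrm E_je^{\psi(\alpha_j\omega_j)}\le1+\bar c_i|\alpha_j|^p\le e^{\bar c_i|\alpha_j|^p}$. Apply Ville's inequality and a union bound over $i$ and $\mathcal G$.

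For (b), put $w=u+|u|^p$. If $|u|\le1$, then $1+w\ge3/4$ and $w^2\le4u^2$. If $|u|\ge1$, then $0\le w\le2|u|^r$. In both cases,
$$e^{-\psi(u)}=1-w+\frac{w^2}{1+w}\le1-u-|u|^p+8|u|^r .$$
Convexity of $|\cdot|^p$ and the bound $\mathrm E_j|\omega_j|^{p-1}\le c^a$ give
$$\mathrm E_j|\omega_j+h_j|^p\ge\bar c_i-s-pc^a|h_j| .$$
By the choice of $\tau_0$, we have $pc^a|\alpha_j|^p|h_j|\le\frac12\tau h_j^2$. With $B'=16(B+1+D^2)$, these inequalities yield
$$\mathrm E_je^{-\psi(\alpha_j(\omega_j+h_j))}\le\exp\Big(-\tfrac12\tau h_j^2-(\bar c_i-s)|\alpha_j|^p+B'|\alpha_j|^r\Big).$$
By Ville's inequality, with probability at least $1-\delta$, for all $i$, $(\tau,h)$ and $t$,
$$\sum_{j<t}\big[\psi(\alpha_j(\omega_j+h_j))-\bar c_i|\alpha_j|^p\big]\ge\sum_{j<t}\big[\tfrac12\tau h_j^2-s|\alpha_j|^p-B'|\alpha_j|^r\big]-\beta. \tag{8}$$

Now take $\vartheta\in C_{t,i}(\bar c_i)$, and choose $h\in\mathcal H$ within $1/T$ of $\theta_i-\vartheta$. Since $|\psi'|\le4$, replacing $\vartheta$ by $\theta_i-h$ changes the left side of (4) by $O(1)$. For $n=t-1$, the result is the left side of (8). Put $Q=\sum_{j<t}h_j^2\le D^2T$. Hölder's inequality gives, for every $\tau$ in the grid,
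$$\tfrac12\tau Q\le\Lambda'+sT^{1-p/2}(\tau\sqrt Q)^p+B'T^{1-r/2}(\tau\sqrt Q)^r, \tag{9}$$
where $\Lambda'=O(\Lambda)$ and we may take $\Lambda'\ge\tau_0D^2$.

If $\tau_0Q<8\Lambda'$, then $Q=O(\min\{\Lambda,T\})$, so $\sqrt Q=O(\Lambda^{1-1/r}T^{1/r-1/2})$.

Otherwise, some $\tau$ in the grid has $8\Lambda'\le\tau Q\le16\Lambda'$, because the smallest one has $\tau Q\le\Lambda'$. For this $\tau$, one of the last two terms in (9) is at least $\Lambda'$. Substituting $\tau\sqrt Q\le16\Lambda'/\sqrt Q$ gives
$$\sqrt Q\le16\max\big\{s^{1/p}\Lambda'^{\,a}T^{1/p-1/2},\ B'^{1/r}\Lambda'^{\,1-1/r}T^{1/r-1/2}\big\}.$$
Finally, $\|\vartheta-\theta_i\|_{V_t}\le\sqrt Q+O(1)$ and $W(s)\ge\sqrt T$. ∎

Lemma 2(a) at level $c$, together with Step 3, shows that SOBA is $\delta$-safe. We state its regret guarantee for general levels, because Theorem 4 needs them.

**Lemma 3.** *Suppose that $\mathsf N(c,s)$ and $\mathsf N(\bar c,\bar s)$ hold with the same $r$ and $B$. With probability at least $1-4\delta$, all actions of SOBA are safe, and*
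$$\sum_tf_t(u_t)-\min_{x\in\mathcal X}\sum_tf_t(x)=O(W(0)), \tag{10}$$
$$\sum_t(1-\gamma_t)=O\big(\sqrt{d\log T}\,W(s)\big), \tag{11}$$
$$\sum_t\max_i(\theta_i^\top u_t-b_i)_+=O\big(\sqrt{d\log T}\,W(\bar s)\big). \tag{12}$$

*Proof.* We work on the event of Lemma 2(a) at levels $\bar c$, and on the events of Lemma 2(b) at levels $\bar c$ and $c$. Then all actions are safe, and $\mathcal U\cap\mathcal X\subseteq\mathcal U_t$ for all $t\le T+1$.

Let $Z_t$ be the total weight in Step 2. Since $\mathcal U_{t+1}\subseteq\mathcal U_t$ and $|f_t|\le GL$ on $\mathcal U$, Hoeffding's lemma gives
$$\log Z_{t+1}\le\log Z_t-\eta_0\mathrm E_{u_t}f_t(u_t)+\eta_0^2G^2L^2/2 .$$
Summing bounds $\sum_t(\mathrm E_{u_t}f_t(u_t)-f_t(u))$ by $O(\sqrt{T\Lambda})$ for every $u\in\mathcal U\cap\mathcal X$. For $x\in\mathcal X$, the net point nearest to $(1-1/T)x$ lies in $\mathcal X$ and within $2L/T$ of $x$. By Azuma's inequality, outside a further event of probability $\delta$, the left side of (10) is $O(\sqrt{T\Lambda})$. It is also $O(T)$, and $\min\{\sqrt{T\Lambda},T\}\le W(0)$. This proves (10).

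Next, define
$$w_t(\bar c)=\max_i\max_{\vartheta\in C_{t,i}(\bar c_i)}|(\vartheta-\theta_i)^\top x_t|.$$
Lemma 2(b), the Cauchy–Schwarz inequality and the elliptical potential give $\sum_tw_t(\bar c)=O(\sqrt{d\log T}\,W(\bar s))$. The same bound holds with $(c,s)$ in place of $(\bar c,\bar s)$.

If $\gamma_t<1$, there are $i$ and $\vartheta\in C_{t,i}(c)$ with $\vartheta^\top x_t=b_i$. Step 1 provides $\vartheta'\in C_{t,i}(\bar c_i)\subseteq C_{t,i}(c)$ with $\vartheta'^\top x_t\le\gamma_tb_i$. Hence $(1-\gamma_t)\Delta\le2w_t(c)$, which proves (11).

Finally, $\gamma_t\ge1/\kappa$, so Step 1 gives $\theta_i^\top u_t-b_i\le\kappa\,w_t(\bar c)$ for all $i$. This proves (12). ∎

Since $f_t(x_t)\le f_t(u_t)+GL(1-\gamma_t)$, Theorem 2 follows from (10) and (11). ∎

### Proof of Theorem 3

In both parts, the two noise coordinates equal one symmetric variable $\omega$.

**Part (a).** Let $\omega=\pm(1-s)^{1/p}$, $\pi=1/(2T)$ and $z=s^{1/p}\pi^a/4$. Use the alternative from Lemma 1 with $\theta_1'=1/(1-z)$, $\theta_2'=\theta_2$ and the constant spike probability $\pi$. The shift of the first coordinate satisfies $|h|\le2z$.

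By symmetry and concavity, $\mathrm E|\omega-h|^p\le\mathrm E(\omega^2+h^2)^{p/2}\le1-s+|h|^p$. The $p$-th moment of the alternative noise is therefore at most $1-s+2(2z)^p\pi^{1-p}\le1$.

No spike occurs with probability at least $1/2$, so the coupling gives $\mathbb P(\exists t:x_t>1-z)\le2\delta$. Outside this event, $R(T)\ge zT\ge(sT)^{1/p}/6$.

**Part (b).** With probability $1/(8T)$, let $\omega=\pm T^{1/r}$. Otherwise let $\omega=\pm(1-s)^{1/p}$, where $s$ is chosen so that $\mathrm E|\omega|^p=1$. Then $\mathrm E|\omega|^r\le2$ and
$$s=\frac{T^{p/r}-1}{8T-1}\ge\frac{T^{p/r}}{16T}.$$
The run can be coupled to coincide with that of part (a) with probability at least $7/8$. Hence $R(T)\ge(sT)^{1/p}/6\ge T^{1/r}/96$ with probability at least $7/8-2\delta\ge1/2$. ∎

### Proof of Theorem 4

**Safety.** Consider any instance that satisfies Assumptions 1–4. Stage 1 is always safe. By Lemma 2(a), the event that $\theta_i\notin\Theta_i$ for some $i$ has probability at most $\delta_0$. By Theorem 2, so does the event that Stage 2 is unsafe.

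Condition on the first two stages, which determine the path. If every planned point is safe, so is Stage 3. Otherwise, let $k$ be the first index with $\bar x_k\notin\mathcal X$, and let $i$ be the first constraint that $\bar x_k$ violates. The quantities $k$, $i$ and $M_{k,i}$ are now fixed.

An unsafe Stage 3 must play $\bar x_k$. When $\theta_i\in\Theta_i$, this requires
$$\prod_{j<k}\Big[g\big(\omega_j(i)/M_{k,i}\big)e^{-(q-1)c/M_{k,i}^p}\Big]\ge\frac1{\delta-2\delta_0}.$$
Each factor is nonnegative and has conditional mean at most one. By Markov's inequality, this event has probability at most $\delta-2\delta_0$. The total failure probability is at most $\delta$.

**Stages 1 and 2.** Now fix the stochastic instance, and choose $r\in(p,2)$ such that the noise has a finite $r$-th moment. We write $\mathsf{neg}$ for any deterministic bound that is $O((\log T)^{-K})$ for every $K$. Negative powers of $T$ and of $H$ are of this kind. Recall that $\log(1/\bar\delta)\le\ell\le\log T$. Each of the following three statements holds with probability tending to one, and we work on their intersection.

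First, Lemma 2 applies to Stage 1, whose Gram matrix dominates $n(\Delta/L_\theta)^2I$. It gives
$$\theta_i\in\Theta_i,\qquad \max_{\vartheta\in\Theta_i}\|\vartheta-\theta_i\|\le\rho=\tilde O(T^{-a/2}).$$
Since $z_1=\Omega(T^{-a/4})$, we have $\rho/z_1\le\mathsf{neg}$.

Second, the Marcinkiewicz–Zygmund law with $\gamma=r/p$ gives $|\hat v_i-v_i|\le n^{p/r-1}\le H^{-2}$. Hence $\sigma_i\le\hat\sigma_i\le\sigma_i+2\xi$ for large $T$, and $\mathsf N(\bar c,2H^{-2})$ holds in Stage 2.

Third, apply Lemma 3 to Stage 2 with $s=c$ and $\bar s=2H^{-2}$. Combine it with (3) for that stage, for both the points $x_t$ and the points $u_t$. Stage 2 is then safe and contributes $\tilde O(N^{1/p})=o(T^{1/p})$ to $\bar R$. By convexity, (10) and (12),
$$\max\Big\{f(x^\circ)-f^*,\ \max_i(\theta_i^\top x^\circ-b_i)\Big\}\le\tilde O\big(H^{-2/p}N^{-a}+N^{1/r-1}\big)\le\mathsf{neg}\cdot T^{-a}. \tag{13}$$
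The last step uses $2/p>a$, $1-1/r>a$ and $H=T^{o(1)}$.

**The path.** Put $w_i=z_1(\hat\sigma_i+\xi)+L\rho$, so that $w=z_1(\sigma+o(1))$ and $z_1\to0$. A minimizer in the definition of $\phi(w)$ is feasible for the program that defines $x^{\rm in}$. By (3), with probability tending to one, the objective of that program is uniformly within $\tilde O(T^{-1/4})=o(z_1)$ of $f$. Thus (2) and the Lipschitz property of $\phi$ give
$$f(x^{\rm in})\le f^*+z_1(\Gamma+o(1)).$$
Also, $\theta_i^\top x^{\rm in}\le b_i-z_1(\hat\sigma_i+\xi)$. Combining these bounds with (13) and $z_k\ge(\ell/T)^a$, we obtain, uniformly in $k\le T$,
$$f(\bar x_k)-f^*\le z_k(\Gamma+o(1)),\qquad b_i-\theta_i^\top\bar x_k\ge z_k(\hat\sigma_i+\xi-\mathsf{neg}). \tag{14}$$
In particular, the whole path is safe for large $T$.

**Every check passes.** For $k\le k_0$ we have $\bar x_k=x^{\rm in}$, so there is nothing to check.

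Fix $i$, and let $\omega_j$ be the $i$-th noise coordinate in round $j$ of Stage 3. Apply the Marcinkiewicz–Zygmund law with $\gamma=r$, $r/2$ and $r/p$. With probability tending to one, for all $k>k_0$,
$$\Big|\sum_{j<k}\omega_j\Big|\le k^{1/r},\qquad \sum_{j<k}\omega_j^2\le k^{2/r},\qquad \Big|\sum_{j<k}(|\omega_j|^p-v_i)\Big|\le k^{p/r}. \tag{15}$$

Let $k>k_0$, and suppose that all earlier checks passed. Take $\vartheta\in\Theta_i$ with $\vartheta^\top\bar x_k>b_i$. Put
$$M=M_{k,i},\qquad h_j=(\vartheta-\theta_i)^\top\bar x_j,\qquad e_j=\omega_j-h_j,$$
so that $e_j$ is the residual in (5). We will use $kz_k/M=\ell/\hat\sigma_i$, $k/M^p=\ell/\hat\sigma_i^p$ and $\hat\sigma_i\ge\xi$. All the bounds below are uniform in $k$ and $\vartheta$.

*The linear term.* By (14), $h_k\ge z_k(\hat\sigma_i+\xi-\mathsf{neg})$. Moreover, $|h_j-h_k|\le2L\rho z_j/z_1$ for $j<k$, and $\sum_{j<k}z_j\le pkz_k$. Hence $\sum_{j<k}h_j\ge kz_k(\hat\sigma_i+\xi-\mathsf{neg})$. Together with (15) and $r>p$, this gives
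$$-\frac qM\sum_{j<k}e_j\ge q\ell\Big(1+\frac\xi{\hat\sigma_i}\Big)-\mathsf{neg}. \tag{16}$$

*The moment term.* Since $|h_j|\le L\rho$, convexity gives $|e_j|^p\ge|\omega_j|^p-pL\rho(1+|\omega_j|^p)$. By (15) and $\sigma_i\le\hat\sigma_i$,
$$\frac{q-1}{M^p}\sum_{j<k}(|e_j|^p-c)\ge-(q-1)\ell\,\frac{\sigma_i^p}{\hat\sigma_i^p}-\mathsf{neg}\ge-(q-1)\ell-\mathsf{neg}. \tag{17}$$

*The remainder.* By (15) and $2/p>2/r>1$,
$$\sum_{j<k}\Big(\frac{e_j}M\Big)^2\le\frac{2(k^{2/r}+kL^2\rho^2)\,\ell^{2/p}}{\xi^2k^{2/p}}\le\mathsf{neg}. \tag{18}$$
In particular, every $|e_j|/M$ is at most $1/(4q)$ for large $T$.

For $|u|\le1/(4q)$, we have $|g(u)-1|\le2q|u|\le1/2$, and therefore
$$\log g(u)\ge-qu+(q-1)|u|^p-4q^2u^2 .$$
By (16)–(18), the logarithm of the left side of (5) is at least
$$\ell+\frac{q\ell\xi}{\hat\sigma_i}-\mathsf{neg}\ge\ell+\Omega\Big(\frac1{\log T}\Big).$$
The logarithm of the right side is $\ell+O(1/T)$. The check thus passes for large $T$, and by induction all checks pass.

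**The regret.** The first two stages are safe, so $\bar R$ is nondecreasing during them. It reaches at most $O(\sqrt T)+o(T^{1/p})=o(T^{1/p})$. By (14), the first $t$ rounds of Stage 3 add at most
$$(\Gamma+o(1))\sum_{k\le t}z_k\le(\Gamma+o(1))\,p\,\ell^at^{1/p}.$$
Applying (3) completes the proof. ∎

## Conclusion and Future Work

When safety is required under a moment bound of order $p<2$, the leading regret term on a stochastic instance is set by the unused part of that bound. We identified its exact constant, assuming a strict norm bound on the constraints and a slightly higher noise moment. We also proved a finite-time analogue for adversarial losses. These results bear on the adaptivity question of Yang et al. (2025). A safe algorithm can adapt to lighter tails when the declared moment is exact, and it cannot improve the exponent $1/p$ when $\Gamma>0$.

Our results do not give the exact constant for adversarial losses, for $\epsilon=1$, or for the final regret alone at a fixed $\delta$. Both algorithms use nets of size exponential in $d$, and attaining the same constant efficiently remains open.
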